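# What Modality-wise Robustness Certifies About Multimodal LLMs: Sharp Bounds Under Correlation Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a multimodal large language model (MLLM) is commonly tested by shifting the images, the texts, or both independently. We ask what a model that passes all such tests can lose when the dependence between image and text changes. The loss is measured by the effective mutual information difference (EMID) of Oh et al. (2025a).

For independent training modalities, if the tests are passed exactly, the worst-case EMID equals half the mutual information between image and text at evaluation. If they are passed with any fixed positive tolerance, the worst case per token on long i.i.d. queries equals Wyner's common information, which can be larger by an arbitrary factor.

We also determine the worst case at finite size. With tolerance $\varepsilon\in(0,1]$, $n$ inputs per modality, and a shift that changes probabilities by a factor within $1\pm\rho$, it is $\Theta(\varepsilon+\rho\log(2+\varepsilon^2n))$. At $\varepsilon=0$ it falls to $\Theta(\rho^2)$.

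## 1 Introduction

An MLLM answers a query made of an image and a text, and either part can drift after instruction tuning. Oh et al. (2025a) measure the effect through *effective mutual information* (EMI), which is the query–response information of the model minus that of the ground truth. Its drop from the training distribution to an evaluation distribution is the EMID. They hypothesize that degradation factors into a visual part and a text part, and they evaluate on grids that pair each visual condition with each text condition.

Such a grid does not deliberately vary which texts accompany which images. Oh et al. leave shifts driven by spurious correlation, as well as tight bounds, for future work. Since modality-wise tests are much easier to build than tests of every possible correlation, we ask:

> ***If EMID is small under every modality-wise shift, how large can it be when the dependence between the modalities shifts?***

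Our contributions are as follows.

- We characterize the models whose EMID vanishes under all modality-wise shifts (Theorem 4.1). For independent training modalities we compute their worst-case EMID at every evaluation distribution (Theorem 4.2).
- For a positive tolerance we prove an upper bound for every training distribution and every finite response space (Theorem 4.4). It is sharp, including the coefficient of its logarithmic term (Theorem 4.5).
- We identify the worst case on long queries as Wyner's common information (Theorem 4.6).

## 2 Preliminary

**Queries and responses.** A query is $x=(i,j)$ in a finite set $\mathcal X=\mathcal X_v\times\mathcal X_t$, and we write $X=(X_v,X_t)$ for a random query. The ground truth $W=P_{Y|X}$ and the model $V=P_\theta$ are channels from $\mathcal X$ to a finite response set. Only the query distribution shifts, from $P$ in training to $Q$ at evaluation. The marginals of $Q$ are $Q_v$ and $Q_t$.

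For a channel $U$, we write $U_x=U(\cdot|x)$, $Q\otimes U$ for the joint law, and $QU$ for the response law. Logarithms are natural, $D$ is the Kullback–Leibler divergence, and $\psi(z)=z\log z$.

**Effective mutual information.** Following Oh et al. (2025a),
$$\mathrm{EMI}(Q)=I(Q\otimes V)-I(Q\otimes W),\qquad \mathrm{EMID}(P,Q)=\mathrm{EMI}(P)-\mathrm{EMI}(Q).$$
EMI vanishes at every point mass.

**Dependence between modalities.** We use the mutual information $I_Q(X_v;X_t)$ and the common information of Wyner (1975),
$$C(Q)=\inf\{I(Z;X): X\sim Q,\ X_v\text{ and }X_t\text{ are independent given }Z\},$$
where $Z$ takes finitely many values. We call $P$ *independent* if it is a product distribution with full support.

## 3 Motivation

**Modality-wise shifts.** We model a visual shift as a reweighting of the images and a text shift as a reweighting of the texts. Allowing both gives the family
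$$\mathcal M(P)=\{R\text{ a distribution}: R(i,j)=a_ib_jP(i,j)\text{ for some }a,b\ge0\}.$$
If $P$ is independent, $\mathcal M(P)$ is the set of all product distributions. It then contains every distribution obtained by corrupting the two modalities independently. We call a shift that leaves $\mathcal M(P)$ a *correlation shift*.

**Definition 3.1 (Modality-wise robustness).** The pair $(W,V)$ is *$\varepsilon$-robust* if $|\mathrm{EMID}(P,R)|\le\varepsilon$ for all $R\in\mathcal M(P)$. The *worst-case gap* $G_\varepsilon(P,Q)$ is the supremum of $|\mathrm{EMID}(P,Q)|$ over all $\varepsilon$-robust pairs with finite response sets.

**Pilot example.** Let $P$ be independent. The ground truth tosses a fair coin and reports either the image or the text, saying which. The model tosses a fair coin and reports either both or neither. Then
$$\mathrm{EMI}(Q)=\tfrac12H(Q)-\tfrac12H(Q_v)-\tfrac12H(Q_t)=-\tfrac12I_Q(X_v;X_t).$$
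The pair is $0$-robust, yet $\mathrm{EMID}(P,Q)=\frac12I_Q(X_v;X_t)$.

**Our position.** Modality-wise tests can therefore miss a loss, and their value depends on how large the missed loss can be. We show that the pilot example is the worst possible at zero tolerance. At any positive tolerance it can be far from the worst.

## 4 Information-theoretic Analysis of the Worst-case Gap

We treat exact robustness in Section 4.1, positive tolerance in Section 4.2, and long queries in Section 4.3. All proofs are in the Appendix.

### 4.1 Simplified Scenario: Exact Robustness

For a response $y$ of either channel with positive probability under $P$, let $P_y$ be the posterior of the query. Call $y$ *separable* if $P_y=u\times v$ is a product, and *coupled* otherwise. A separable response has *visual label* $u$ and *text label* $v$. For a coupled response, both labels are $P_y$ itself. Labels of different kinds are always regarded as distinct.

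**Theorem 4.1 (Structure of robust models).** *For any $P$, the following are equivalent.*

1. *$\mathrm{EMID}(P,R)=0$ for $R(i,j)\propto a_ib_jP(i,j)$, for all $(a,b)$ in some nonempty open set of positive weights.*
2. *For each $x\in\operatorname{supp}P$, the visual label has the same law under $V_x$ and $W_x$, and so does the text label.*
3. *The pair is $0$-robust.*

Thus a robust model must reproduce the coupled posteriors of the ground truth. Its only freedom is in how the two halves of separable posteriors are paired. The next theorem bounds the cost of that freedom.

**Theorem 4.2 (Exact robustness).** *For all $P$ and $Q$,*
$$G_0(P,Q)\le\tfrac12\inf_{R\in\mathcal M(P)}D(Q\|R).$$
*If $P$ is independent, then for every $Q$,*
$$G_0(P,Q)=\tfrac12I_Q(X_v;X_t).$$

> **Implication.** An exactly robust model pays only for the part of a shift that reweighting cannot explain. The bound involves neither the alphabet sizes nor the entropy of the responses.

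The same argument applies to the factorization hypothesis of Oh et al., read as an identity for EMID. Here the model need not be robust.

**Corollary 4.3 (Additive degradation).** *Let $P$ be independent. Suppose that for all distributions $a$ on $\mathcal X_v$ and $b$ on $\mathcal X_t$,*
$$\mathrm{EMID}(P,a\times b)=\mathrm{EMID}(P,a\times P_t)+\mathrm{EMID}(P,P_v\times b).$$
*Then for every $Q$,*
$$|\mathrm{EMID}(P,Q)-\mathrm{EMID}(P,Q_v\times Q_t)|\le I_Q(X_v;X_t).$$
*One such pair attains equality for all $Q$.*

### 4.2 General Scenario: Robustness up to a Tolerance

For $\rho\in(0,1]$, call $Q$ a *$\rho$-shift* if some $R\in\mathcal M(P)$ satisfies $|Q(x)-R(x)|\le\rho R(x)$ for all $x$. Such a $Q$ may be far from $P$.

**Theorem 4.4 (Positive tolerance).** *Let $P$ be arbitrary, $n=\min(|\mathcal X_v|,|\mathcal X_t|)$ and $\varepsilon\in(0,1]$. Every $\rho$-shift $Q$ satisfies*
$$G_\varepsilon(P,Q)\le\varepsilon+\rho\big(\log(1+\varepsilon^2n)+180\big).$$

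Let $G^*(n,\varepsilon,\rho)$ be the supremum of $G_\varepsilon(P,Q)$ over query spaces with $\min(|\mathcal X_v|,|\mathcal X_t|)\le n$, all $P$, and all $\rho$-shifts $Q$.

**Theorem 4.5 (Sharpness).** *Let $n\ge2$ and $\rho,\varepsilon\in(0,1]$. Then*
$$G^*(n,0,\rho)=\tfrac14\big[\psi(1+\rho)+\psi(1-\rho)\big]=\tfrac14\rho^2+O(\rho^4),$$
$$G^*(n,\varepsilon,\rho)\ge\max\big\{\varepsilon\log2,\ \ \rho/4,\ \ \rho(\log(\varepsilon^2n)-7)\big\}.$$
*Consequently, with universal constants,*
$$G^*(n,\varepsilon,\rho)=\rho\log(1+\varepsilon^2n)+O(\varepsilon+\rho)\quad\text{and}\quad G^*(n,\varepsilon,\rho)=\Theta\big(\varepsilon+\rho\log(2+\varepsilon^2n)\big).$$

> **Implication.** There are three regimes. At zero tolerance the gap is quadratic in $\rho$. For $0<\varepsilon\le\min(\rho,n^{-1/2})$ it is linear in $\rho$, so for small $\rho$ it is discontinuous at $\varepsilon=0$. At a fixed tolerance it grows like $\rho\log n$.

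### 4.3 Long Queries and Common Information

Now let a query consist of $k$ visual tokens and $k$ text tokens, with i.i.d. token pairs. The modalities are $\mathcal X_v^k$ and $\mathcal X_t^k$. The tests in $\mathcal M(P^k)$ may introduce arbitrary dependence within each modality.

**Theorem 4.6 (Long queries).** *Let $P$ be independent. Then $G_\varepsilon(P,Q)\le\varepsilon+C(Q)$ for all $Q$ and $\varepsilon\ge0$. Moreover, whenever $e^{-o(k)}\le\varepsilon_k\le o(k)$,*
$$\lim_{k\to\infty}\frac1kG_{\varepsilon_k}(P^k,Q^k)=C(Q).$$

> **Implication.** By Theorem 4.2, the same limit at zero tolerance is $\frac12I_Q(X_v;X_t)$. For uniform signs with small correlation $\rho$, this is about $\rho^2/4$, whereas Wyner's formula for that source gives $C(Q)\sim\rho$.

## 5 Validation on Explicit Models

Besides the pilot example, the lower bounds use two constructions.

**Angle models.** Let $i,j\in\{\pm1\}$. The responses are the angles $\phi\in\{2\pi l/L:0\le l<L\}$, where $4$ divides $L$. Set
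$$V(\phi|i,j)=\frac1L\Big(1+\frac{1+ij}2\cos\phi+\frac{i-j}2\sin\phi\Big),$$
$$W(\phi|i,j)=\frac1L\Big(1+\frac{1-ij}2\cos\phi+\frac{i+j}2\sin\phi\Big).$$
As $L\to\infty$, EMI tends to zero on all product distributions but stays of first order in the covariance of $X_v$ and $X_t$. This produces the discontinuity at $\varepsilon=0$.

**List models.** Fix $T\subseteq\mathcal X$ and $p\in(0,1]$, and let $N=(N_x)_{x\in T}$ have i.i.d. Poisson$(p)$ entries. The *list channel of $T$* reports $x$ if $x\notin T$. If $x\in T$, it reports the count vector $N+e_x$, where $e_x$ is the unit vector at $x$. The query is thus hidden among random decoys.

For Theorem 4.5, the model and the ground truth hide queries on the two sign classes of a Hadamard-type matrix. No product distribution separates the two losses. For Theorem 4.6, the model hides the typical queries of $Q^k$. No product distribution puts enough entropy on that set to suffer a noticeable loss.

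## 6 Related Works

**Bounds on EMID.** Oh et al. (2025a) introduced EMID and stated upper bounds in terms of Jensen–Shannon divergences. Their remainder term uses an alphabet-free continuity estimate for entropy. That estimate fails on large alphabets, since the Jensen–Shannon divergence is bounded and entropy differences are not. Oh et al. (2025b) give a representation-level bound that keeps the entropy differences explicit. We use only the definitions from these papers. Neither infers performance on one family of shifts from another, and neither gives matching lower bounds.

**Channel comparison and information complexity.** Körner and Marton (1977) compare channels through their mutual information at all input distributions. We compare them only on $\mathcal M(P)$. Product reweightings also describe the posteriors of communication protocols (see Dagan et al., 2016). Our inequalities for separable responses are close to the comparison of internal and external information (Barak et al., 2010) and its extension to rectangles (Romashchenko and Zimand, 2019). There the rectangle structure is an assumption. In Theorem 4.1 the channels are arbitrary, and robustness forces all disagreement onto separable responses. To our knowledge, $G_\varepsilon$ has not been studied before.

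**Common information and borrowed tools.** Lemma A.3 is a strong-converse statement proved by the single-letterization of Wyner (1975). See Yu and Tan (2022) for related converses and other operational meanings of $C$. Lemma A.1 combines the Gaussian interpolation of Price (1958) with Krivine's (1979) idea of distorting correlations in advance. The Hadamard estimate adapts Lindsey's lemma (see Chor and Goldreich, 1988). The angle models were suggested by the mean value theorem of Asgeirsson (1937).

## 7 Discussion

We determined what robustness to all modality-wise shifts guarantees under a correlation shift. The guarantee is governed by half the mutual information at zero tolerance and, on long queries, by common information at positive tolerance.

**Practical implication.** Refining a grid of reweightings cannot replace tests that change the image–text pairing. Even with all of $\mathcal M(P)$ available, a guarantee independent of the size of the query space requires tolerance $O(n^{-1/2})$.

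**Limitation and future work.** The results concern population EMI with a fixed ground-truth channel. The extremal pairs are artificial, and we make no empirical claim about trained MLLMs. The upper bounds of Theorems 4.2 and 4.4 hold for every $P$, but our matching examples use independent $P$. We have not determined the exact gap for a given dependent $P$, or the limit in Theorem 4.6 for exponentially small tolerance.

## Impact Statement

This theoretical work identifies a limit of modality-wise robustness tests. It may help evaluators avoid overstating what those tests establish.

## References

- Asgeirsson, L. (1937). Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann.* 113.
- Barak, B., Braverman, M., Chen, X., and Rao, A. (2010). How to compress interactive communication. *STOC*.
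- Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.
- Dagan, Y., Filmus, Y., Hatami, H., and Li, Y. (2016). Trading information complexity for error. arXiv:1611.06650.
- Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*.
- Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.
- Oh, C., Fang, Z., Im, S., Du, X., and Li, Y. (2025a). Understanding multimodal LLMs under distribution shifts: An information-theoretic approach. *ICML*. arXiv:2502.00577.
- Oh, C., Li, J., Im, S., and Li, Y. (2025b). Visual instruction bottleneck tuning. arXiv:2505.13946.
- Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory* 4.
- Romashchenko, A. and Zimand, M. (2019). On a conditional inequality in Kolmogorov complexity and its applications in communication complexity. arXiv:1905.00164.
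- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
- Yu, L. and Tan, V. Y. F. (2022). Common information, noise stability, and their extensions. arXiv:2211.01788.

# Appendix

## A Full Proofs

For $x\in\operatorname{supp}R$, put
$$d_R(x)=D(V_x\|RV)-D(W_x\|RW).$$
If $Q\ll R$, then $I(Q\otimes U)=\mathbb E_QD(U_x\|RU)-D(QU\|RU)$ for any channel $U$. Hence
$$\mathrm{EMI}(Q)=\mathbb E_Qd_R+D(QW\|RW)-D(QV\|RV).\tag{1}$$
In particular, $\mathrm{EMI}(R)=\mathbb E_Rd_R$.

### A.1 Proofs for exact robustness

**Proof of Theorem 4.1.** The implication 3 ⇒ 1 is immediate.

*1 ⇒ 2.* Treat the response sets of $V$ and $W$ as disjoint, and discard responses of probability zero under $P$. Put $\sigma_y=1$ for responses of $V$ and $\sigma_y=-1$ for responses of $W$. For a response $y$ of $U\in\{V,W\}$, define the bilinear form
$$p_y(a,b)=\sum_{i,j}a_ib_jP(i,j)U(y|i,j)=(PU)(y)\,a^\top P_yb.$$
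With $Z=a^\top Pb$ and $R(i,j)=a_ib_jP(i,j)/Z$, we have
$$Z\,I(R\otimes U)=-\sum_{i,j}a_ib_jP(i,j)H(U_{ij})-\sum_{y\text{ of }U}\psi(p_y)+\psi(Z).$$
Since $\mathrm{EMI}(R)$ is constant on the given open set, $\sum_y\sigma_yp_y\log p_y$ equals a polynomial there.

A bilinear form is reducible over $\mathbb C$ exactly when its matrix has rank one. Thus $a^\top P_yb$ is irreducible for coupled $y$, and equals $(a\cdot u)(b\cdot v)$ for separable $y$. These irreducible factors correspond bijectively to labels. Their coefficients sum to one, so distinct factors are not proportional. Expanding the logarithms shows that
$$\sum_fc_f\log f\ \text{ is a polynomial on the open set},\qquad c_f=\sum_{y:\,f\mid p_y}\sigma_yp_y,\tag{2}$$
where $f$ ranges over the finitely many factors.

Suppose some $c_f\not\equiv0$. Restrict (2) to a generic real line through the open set, parametrized by $t$. On this line, $c_f$ is a nonzero polynomial and $f$ is nonconstant. Moreover, $f$ shares no complex root with another factor, because the common zeros of two distinct irreducible factors have codimension at least two.

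Continue the identity analytically in $t$ along a loop that winds once around one root of $f$ and around no other root of any factor. The sum changes by a nonzero integer multiple of $2\pi\mathrm i\,c_f$, while the polynomial does not change. This is a contradiction, so every $c_f$ vanishes.

The coefficient of $a_ib_j$ in $c_f$ is $P(i,j)$ times the difference between the probabilities of the label $f$ under $V_{ij}$ and $W_{ij}$. This gives statement 2.

*2 ⇒ 3.* Call a function of $(x,y)$ *split* if it is a function of $x$ and the visual label plus a function of $x$ and the text label, with the same two functions for both channels. By statement 2, a split function has the same mean under $V_x$ and $W_x$ for each $x\in\operatorname{supp}P$.

Let $R\in\mathcal M(P)$ have weights $a,b$. The posterior under $R$ is $R_y(i,j)\propto a_ib_jP_y(i,j)$. For coupled $y$, it is determined by either label. For separable $y$, it is $r\times s$ with $r_i\propto a_iu_i$ and $s_j\propto b_jv_j$. Therefore
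$$\log\frac{U(y|x)}{(RU)(y)}=\log\frac{R_y(x)}{R(x)}$$
is split on the pairs with $R(x)U(y|x)>0$. Taking means gives
$$d_R=0\quad\text{on }\operatorname{supp}R.\tag{3}$$
So EMI vanishes on $\mathcal M(P)$, which contains $P$. ∎

**Proof of Theorem 4.2.** Take a $0$-robust pair and $R\in\mathcal M(P)$ with $\Delta=D(Q\|R)<\infty$. Let $Q_y$ be the posterior under $Q$, and set $K_y=D(Q_y\|R_y)$. By the chain rule,
$$K_U:=\sum_y(QU)(y)K_y=\Delta-D(QU\|RU)\le\Delta.$$
By (1) and (3), $\mathrm{EMID}(P,Q)=K_W-K_V$.

Let $\ell=Q/R$ on $\operatorname{supp}R$ and $\ell=0$ elsewhere, so that $Q_y=\ell R_y/\mathbb E_{R_y}\ell$. Define the split function
$$F(i,j,y)=\begin{cases}\log\dfrac{\ell(i,j)}{\mathbb E_{R_y}\ell},&y\text{ coupled},\\[3mm]\log\dfrac{\ell(i,j)}{\sum_{i'}r_{i'}\ell(i',j)}+\log\dfrac{\ell(i,j)}{\sum_{j'}s_{j'}\ell(i,j')},&y\text{ separable}.\end{cases}$$
Its mean $S$ is the same under $Q\otimes V$ and $Q\otimes W$.

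For coupled $y$, we have $\mathbb E_{Q_y}F=K_y$. For separable $y$, the two terms of $F$ are $\log(Q_y(i|j)/r_i)$ and $\log(Q_y(j|i)/s_j)$. Hence
$$\mathbb E_{Q_y}F=K_y+I_{Q_y}(X_v;X_t),\qquad 0\le I_{Q_y}(X_v;X_t)\le D(Q_y\|r\times s)=K_y.$$
It follows that $K_U\le S\le2K_U$ for both channels. Thus $K_V$ and $K_W$ both lie in $[S/2,\min(S,\Delta)]$. This interval has length at most $\Delta/2$, which proves the first claim.

For independent $P$, take $R=Q_v\times Q_t$, so that $\Delta=I_Q(X_v;X_t)$. The pilot example attains the bound. ∎

**Proof of Corollary 4.3.** By hypothesis, $\mathrm{EMI}(a\times b)$ is a function of $a$ plus a function of $b$. Fix a query $(i_0,j_0)$. Since EMI vanishes at its point mass,
$$\mathrm{EMI}(a\times b)=\mathrm{EMI}(a\times\delta_{j_0})+\mathrm{EMI}(\delta_{i_0}\times b).$$
On query $(i,j)$, let $V'$ choose uniformly among $V_{ij}$, $W_{ij_0}$ and $W_{i_0j}$, and report its choice together with a sample. Define $W'$ in the same way with $V$ and $W$ exchanged. The EMI of this new pair satisfies
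$$3\,\mathrm{EMI}'(Q)=\mathrm{EMI}(Q)-\mathrm{EMI}(Q_v\times Q_t),$$
so the new pair is $0$-robust.

Apply (1) and (3) to it with $R=Q_v\times Q_t$. A component that reads only one modality has the same response law under $Q$ and $R$. Hence
$$3\,\mathrm{EMI}'(Q)=D(QW\|RW)-D(QV\|RV).$$
Both divergences lie in $[0,I_Q(X_v;X_t)]$ by data processing, which gives the bound. Equality holds when $V$ reports the query and $W$ is constant, since then $\mathrm{EMI}(Q)=H(Q)$. ∎

### A.2 Proof of the upper bound with tolerance

**Lemma A.1.** *Suppose the pair is $\varepsilon$-robust, $R\in\mathcal M(P)$, and $R_v$ is supported on at most $m$ points. Then $\mathbb E_R|d_R|\le98\,\varepsilon\sqrt m+39$.*

*Proof.* The family $\mathcal M(P)$ contains a point mass. Therefore $|\mathrm{EMI}(P)|\le\varepsilon$, and $|\mathrm{EMI}|\le2\varepsilon$ on $\mathcal M(P)$.

Let $i$ range over $\operatorname{supp}R_v$. Put $A_{ij}=\operatorname{sign}d_R(i,j)$ on $\operatorname{supp}R$ and $A_{ij}=0$ elsewhere. Set $r_{ij}=\operatorname{arcsinh}(A_{ij}/\sqrt m)$, so that $|r_{ij}|\le m^{-1/2}$. With independent standard Gaussians $g_i,g'_j$, define
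$$h_j=\sum_ir_{ij}g_i+\Big(1-\sum_ir_{ij}^2\Big)^{1/2}g'_j.$$
Let $h'$ be a copy of $h$ independent of $(g,h)$. For $\theta\in[0,1]$, put $h^\theta=\theta h+\sqrt{1-\theta^2}\,h'$. All coordinates of $(g,h^\theta)$ have variance one. The only covariances that depend on $\theta$ are $\mathbb Eg_ih_j^\theta=\theta r_{ij}$.

Define
$$\alpha_i=2+\sin g_i,\qquad\beta_j=2+\sin h^\theta_j,\qquad\mu(i,j)=\alpha_i\beta_jR(i,j).$$
Then $R\le\mu\le9R$, and $\mu/|\mu|\in\mathcal M(P)$, where $|\mu|$ is the total mass. By (1),
$$|\mu|\,\mathrm{EMI}(\mu/|\mu|)=\sum_x\mu(x)d_R(x)+\Phi_W-\Phi_V,\qquad\Phi_U=\sum_y(\mu U)(y)\log\frac{(\mu U)(y)}{(RU)(y)}.\tag{4}$$
We compare the expectations of (4) at $\theta=0$ and $\theta=1$.

The left side is at most $18\varepsilon$ in absolute value, so its expectation changes by at most $36\varepsilon$. Since $\mathbb E\alpha_i\beta_j=4+e^{-1}\sinh(\theta r_{ij})$, the expectation of the first term on the right changes by exactly $\mathbb E_R|d_R|/(e\sqrt m)$.

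For the other terms we use Price's theorem. It states that for a centered Gaussian vector with covariance $\Sigma(\theta)$ affine in $\theta$, and a smooth $F$ with bounded derivatives, $\frac d{d\theta}\mathbb EF=\frac12\sum_{k,l}\Sigma'_{kl}\,\mathbb E\,\partial_k\partial_lF$. Here it gives
$$\frac d{d\theta}\mathbb E\Phi_U=\sum_{i,j}r_{ij}\,\mathbb E\big[\cos g_i\cos h_j^\theta\;\partial_{\alpha_i}\partial_{\beta_j}\Phi_U\big].$$
Writing $q_y=(\mu U)(y)$, we have
$$\partial_{\alpha_i}\partial_{\beta_j}\Phi_U=\sum_y\Big[R(i,j)U(y|i,j)\Big(1+\log\frac{q_y}{(RU)(y)}\Big)+\frac{\partial_{\alpha_i}q_y\;\partial_{\beta_j}q_y}{q_y}\Big]\ge0.$$
Because $1\le\alpha_i\le3$, we have $\sum_i\partial_{\alpha_i}q_y\le q_y$ and $\sum_{y,j}\partial_{\beta_j}q_y\le3$. The mixed derivatives therefore sum over $(i,j)$ to at most $1+\log9+3<7$. So each $\mathbb E\Phi_U$ changes by at most $7/\sqrt m$.

Together these estimates give $\mathbb E_R|d_R|\le e(36\varepsilon\sqrt m+14)$. ∎

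**Proof of Theorem 4.4.** By symmetry, assume $|\mathcal X_v|=n$. Take an $\varepsilon$-robust pair, and let $R$ witness that $Q$ is a $\rho$-shift.

Partition $\mathcal X_v$ into $k=\lceil\varepsilon^2n\rceil$ blocks of size at most $\lceil n/k\rceil\le2\varepsilon^{-2}$. For a block $B$ of positive probability $R(B)$, let $R_B\in\mathcal M(P)$ be $R$ conditioned on $X_v\in B$. Lemma A.1 gives $\mathbb E_{R_B}|d_{R_B}|\le178$.

On $\operatorname{supp}R_B$ we have $d_R-d_{R_B}=\eta_V-\eta_W$, where
$$\eta_U(x)=\sum_yU(y|x)\log\frac{(R_BU)(y)}{(RU)(y)}\le\log\frac1{R(B)}.$$
Since $z\log(1/z)\le1/e$, the negative part satisfies $\mathbb E_{R_B}\eta_U^-\le1/e$. Also,
$$|\eta_V-\eta_W|\le\log\frac1{R(B)}+\eta_V^-+\eta_W^-.$$
Averaging over blocks yields
$$\mathbb E_R|d_R|\le178+\log k+2/e\le179+\log(1+\varepsilon^2n).$$

By (1) and data processing,
$$|\mathrm{EMI}(Q)-\mathrm{EMI}(R)|\le\rho\,\mathbb E_R|d_R|+D(Q\|R).$$
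Finally, $D(Q\|R)\le\chi^2(Q\|R)\le\rho^2\le\rho$ and $|\mathrm{EMID}(P,R)|\le\varepsilon$. ∎

### A.3 Proof of sharpness

Let $\mathcal E_T(Q)=H(X|Y)$ for the list channel of $T$ with $X\sim Q$. Write $\langle Q,N\rangle=\sum_{x\in T}Q(x)N_x$ and $c_p=\mathbb E\log(1+N_x)\in[0,p]$.

The list channel has countably many responses. Merging a set of responses that has probability at most $\tau$ under every query changes $H(X|Y)$ by at most $\tau\log|\mathcal X|$, uniformly in $Q$. Finite response sets therefore approximate it arbitrarily well. The robustness estimates below are strict, so this approximation does not affect the resulting bounds on suprema.

**Lemma A.2.** *With $\lambda(t)=p\sum_{x\in T}(1-e^{-tQ(x)})$,*
$$\mathcal E_T(Q)+c_pQ(T)=\sum_{x\in T}Q(x)\,\mathbb E\log\Big(1+\frac{\langle Q,N\rangle}{Q(x)}\Big)=\frac1p\int_0^\infty\big(\lambda-1+e^{-\lambda}\big)\frac{dt}{t^2}.$$

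*Proof.* Let $\nu$ be the law of $N$. Given $x\in T$, a count vector $M$ has probability $\nu(M)M_x/p$. The posterior of $x$ is therefore $Q(x)M_x/\langle Q,M\rangle$. Substituting $M=N+e_x$ gives the first equality.

For the second, use the identities
$$\log\Big(1+\frac zq\Big)=\int_0^\infty e^{-tq}(1-e^{-tz})\frac{dt}t,\qquad\mathbb Ee^{-t\langle Q,N\rangle}=e^{-\lambda(t)},\qquad\sum_{x\in T}Q(x)e^{-tQ(x)}=\frac{\lambda'(t)}p.$$
The middle expression becomes $p^{-1}\int_0^\infty\lambda'(1-e^{-\lambda})\,dt/t$, and we integrate by parts. The boundary terms vanish because $\lambda-1+e^{-\lambda}$ is bounded and is $O(t^2)$ at zero. ∎

**Proof of Theorem 4.5.** In the first three examples below, $P$ is uniform on $\{\pm1\}^2$. The distribution $Q_\rho(i,j)=(1+\rho ij)/4$ is a $\rho$-shift.

*Zero tolerance.* If $Q/R\in[1-\rho,1+\rho]$, then convexity and $\mathbb E_R[Q/R]=1$ give
$$D(Q\|R)\le\tfrac12[\psi(1+\rho)+\psi(1-\rho)].$$
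The right side equals $I_{Q_\rho}(X_v;X_t)$. The two parts of Theorem 4.2 now give the formula for $G^*(n,0,\rho)$.

*The bound $\varepsilon\log2$.* Let $V$ be constant. Let $W$ report $i$ with probability $\varepsilon$ and a blank otherwise. Then $\mathrm{EMI}(Q)=-\varepsilon H(Q_v)$. The pair is $\varepsilon$-robust, and a point mass $Q\in\mathcal M(P)$ gives the gap $\varepsilon\log2$.

*The bound $\rho/4$.* Use the angle models. Every row of either channel is a cyclic shift of $(1+\cos\phi)/L$, so $\mathrm{EMI}(Q)=H(QV)-H(QW)$. Each $QU$ has the form $(1+r_U\cos(\phi-\phi_U))/L$ with $r_U\in[0,1]$, where
$$4r_V^2=(1+\mathbb Eij)^2+(\mathbb Ei-\mathbb Ej)^2,\qquad4r_W^2=(1-\mathbb Eij)^2+(\mathbb Ei+\mathbb Ej)^2.$$
Thus $r_V^2-r_W^2=\operatorname{Cov}_Q(X_v,X_t)$.

By uniform continuity of $\psi$ on $[0,2]$, we have $H(QU)=\log L-\kappa(r_U)+o(1)$ as $L\to\infty$, uniformly in $Q$. Here
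$$\kappa(r)=\frac1{2\pi}\int_0^{2\pi}\psi(1+r\cos\phi)\,d\phi=\sum_{l\ge1}\binom{2l}l\frac{r^{2l}}{4^l\,2l(2l-1)}.$$
So EMI tends to zero uniformly on product distributions, and the pair is $\varepsilon$-robust for large $L$. The series has positive coefficients and first term $r^2/4$. Hence $\mathrm{EMID}(P,Q_\rho)\ge\rho/4-o(1)$.

*The logarithmic bound.* Let $m$ be the largest power of two with $m\le n$, and let $P$ be uniform on $[m]^2$. Let $A$ be the Kronecker product of a Hadamard matrix of order $m/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its operator norm is $\sqrt{2m}$, and each set $T_\pm=\{(i,j):A_{ij}=\pm1\}$ has $m^2/2$ elements.

Take $p=\varepsilon^2/(100m)$. Let $V$ and $W$ be the list channels of $T_+$ and $T_-$, respectively. Then $\mathrm{EMI}=\mathcal E_{T_-}-\mathcal E_{T_+}$, and $\mathrm{EMI}(P)=0$.

We first prove robustness. Let $R=a\times b$ be a product distribution, and let $\lambda_\pm$ be the corresponding functions from Lemma A.2. Mellin inversion gives
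$$1-e^{-z}=-\frac1{2\pi}\int_{\mathbb R}\Gamma(-\tfrac12+\mathrm i\tau)\,z^{1/2-\mathrm i\tau}\,d\tau\qquad(z\ge0).$$
From $|\Gamma(\frac12+\mathrm i\tau)|^2=\pi/\cosh\pi\tau$ we obtain
$$\frac1{2\pi}\int_{\mathbb R}|\Gamma(-\tfrac12+\mathrm i\tau)|\,d\tau\le\frac1{2\pi}\int_{\mathbb R}2\sqrt{2\pi}\,e^{-\pi|\tau|/2}\,d\tau<\frac54.$$
The vectors $(a_i^{1/2-\mathrm i\tau})_i$ and $(b_j^{1/2-\mathrm i\tau})_j$ have Euclidean norm one. Therefore
$$|\lambda_+(t)-\lambda_-(t)|=p\Big|\sum_{i,j}A_{ij}(1-e^{-ta_ib_j})\Big|\le\tfrac54\,p\sqrt{2mt}.$$
Both $\lambda_\pm(t)$ lie in $[0,pt]$, where $\lambda\mapsto\lambda-1+e^{-\lambda}$ has Lipschitz constant at most $\min(1,pt)$. Lemma A.2 now gives
$$|\mathrm{EMI}(R)|\le p+\tfrac54\sqrt{2m}\int_0^\infty\min(1,pt)\,t^{-3/2}\,dt=p+5\sqrt{2mp}<\varepsilon.$$

Next take the $\rho$-shift $Q(i,j)=(1+\rho A_{ij})/m^2$. It is constant on each of $T_\pm$, and $Q(T_+)-Q(T_-)=\rho$. Let $K$ be Poisson with mean $pm^2/2$. By Lemma A.2,
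$$\mathrm{EMID}(P,Q)=\rho\big(\mathbb E\log(1+K)-c_p\big).$$
Jensen's inequality and $\mathbb E(1+K)^{-1}\le1/\mathbb EK$ give
$$\mathbb E\log(1+K)\ge\log(pm^2/2)\ge\log(\varepsilon^2n/400).$$
Since $c_p+\log400<7$, the third lower bound follows.

The final two assertions follow by combining these lower bounds with Theorem 4.4. ∎

### A.4 Proof for long queries

Put $h=H(Q)-C(Q)\ge0$. Let $T_\gamma\subseteq\mathcal X^k$ be the set of sequences whose empirical distribution is within $\gamma$ of $Q$ in $\ell_1$.

**Lemma A.3.** *For every $\delta>0$ there is $\gamma>0$ with the following property. For every $k$ and every product distribution $R=a\times b$ on $\mathcal X_v^k\times\mathcal X_t^k$, the set*
$$B=\{x\in T_\gamma:R(x)\le e^{-k(h+\delta)}\}$$
*satisfies $R(B)\le e^{-k\gamma}$.*

*Proof.* Suppose the conclusion fails for a given $\gamma$, and let $R'=R(\cdot|B)$. Then $D(R'\|R)<k\gamma$. Since $R$ is a product, $I_{R'}(X_v;X_t)\le k\gamma$. Also,
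$$H(R')=\mathbb E_{R'}\log\frac1{R(x)}-D(R'\|R)\ge k(h+\delta-\gamma).$$

Draw $(X_1,\dots,X_k)\sim R'$ and an independent uniform index $J\in[k]$. Let $\pi$ be the conditional law of $X_J$ given $(J,X_1,\dots,X_{J-1})$, viewed as a random distribution on $\mathcal X$. By the definition of $T_\gamma$, we have $\|\mathbb E\pi-Q\|_1\le\gamma$.

The chain rule gives $k\,\mathbb EH(\pi)=H(R')$. Since conditioning reduces entropy, it also gives $k\,\mathbb EH(\pi_v)\le H(R'_v)$ and $k\,\mathbb EH(\pi_t)\le H(R'_t)$. Hence
$$\mathbb EH(\pi)\ge h+\delta-\gamma,\qquad\mathbb EI_\pi(X_v;X_t)\le\gamma.$$

If the conclusion fails for every $\gamma$, take a weak limit of the laws of $\pi$ on the compact simplex along a sequence $\gamma\to0$. In the limit, $\pi$ is almost surely a product, $\mathbb E\pi=Q$, and $\mathbb EH(\pi)\ge h+\delta$. By Carathéodory's theorem, a finite mixture of products has the same two means. Its mixing variable $Z$ satisfies
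$$I(Z;X)\le H(Q)-h-\delta=C(Q)-\delta,$$
contradicting the definition of $C(Q)$. ∎

**Proof of Theorem 4.6.** *Upper bound.* Write $Q=\sum_zw_zR_z$ as a finite mixture of products, with mixing variable $Z$. For either channel,
$$I(Q\otimes U)=\sum_zw_zI(R_z\otimes U)+I(Z;Y),\qquad0\le I(Z;Y)\le I(Z;X).$$
An $\varepsilon$-robust pair therefore has $|\mathrm{EMID}(P,Q)|\le\varepsilon+I(Z;X)$. Taking the infimum gives $G_\varepsilon(P,Q)\le\varepsilon+C(Q)$. Independent copies of $Z$ show that $C(Q^k)\le kC(Q)$, so the limit superior is at most $C(Q)$.

*Lower bound.* Fix $\delta>0$ and take $\gamma$ from Lemma A.3. Let $W$ report the query. Let $V$ be the list channel of $T=T_\gamma$ with $p=e^{-k(h+2\delta)}$. Then $\mathrm{EMI}=-\mathcal E_T$.

For a product distribution $R$, Lemma A.2 and Jensen's inequality give
$$0\le\mathcal E_T(R)\le\sum_{x\in T}R(x)\log\Big(1+\frac p{R(x)}\Big).$$
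The terms outside $B$ sum to at most $e^{-k\delta}$. By concavity and Lemma A.3, the terms in $B$ sum to at most
$$R(B)\log\Big(1+\frac{|\mathcal X|^k}{R(B)}\Big)\le e^{-k\gamma}\log\big(1+|\mathcal X|^ke^{k\gamma}\big).$$
Thus $\mathcal E_T$ is exponentially small in $k$, uniformly over product distributions, including $P^k$. For large $k$ the pair is therefore $(\varepsilon_k/2)$-robust.

Now let $X\sim Q^k$. For $x\in T$,
$$D(V_x\|\nu)=\mathbb E\log\frac{N_x+1}p\le\log(1+1/p).$$
Conditioning on whether $X\in T$, and using $Q^k(T)\to1$, we obtain
$$I(Q^k\otimes V)\le\log2+Q^k(T^c)\,k\log|\mathcal X|+\log(1+1/p)=k(h+2\delta)+o(k).$$
Since $I(Q^k\otimes W)=kH(Q)$ and $\mathrm{EMI}(P^k)=o(1)$,
$$\mathrm{EMID}(P^k,Q^k)\ge k\big(C(Q)-2\delta\big)-o(k).$$
Pass to a finite response set as in Section A.3, let $k\to\infty$, and then let $\delta\to0$. ∎
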